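# COMPLETE PROPAGATION OF CHAOS FOR REGULAR MEASURE-VALUED PROCESSES. A CONTRACTION THRESHOLD AND AN APPLICATION TO NONLINEAR FILTERING

Claude

*Autonomous unpublished manuscript*

We ask when a measure-valued system $\eta_n=\phi_n(\eta_{n-1})$ can be carried by a Markov chain of $N$ particles which remain, all $N$ together, close to an independent sample from $\eta_n$. The maps are assumed to be regular: $\phi_n(\mu)$ has a bounded log-density with bounded derivatives of every order in $\mu$, uniformly in $n$. If they contract the Fisher–Rao distance by a common factor less than one, we construct for each $k$ a chain whose law stays within $O(N^{-k})$ of $\eta_n^{\otimes N}$ in total variation, uniformly in time and in the initial law. An explicit acceptance test added to the usual algorithm already gives $O(N^{-\alpha})$ for every $\alpha<1/2$. If the Lipschitz constant of a map exceeds one, no transition on $N$ particles makes the error vanish uniformly in the initial law, even for one step. For signals with uniformly comparable transition densities, the construction applies to the optimal filter at the multiples of a fixed number of steps, for every observation record.

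*AMS subject classifications.* 60K35, 60G35, 65C35, 62B15.

*Key words and phrases.* Interacting particle systems, propagation of chaos, nonlinear filtering, Fisher information.

## 1. Introduction.

**1.1. Measure-valued processes.** Let $E$ be a standard Borel space and let $\mathscr P(E)$ be the set of its probability measures. We consider a dynamical system

$$\eta_n=\phi_n(\eta_{n-1}),\qquad n\ge1,\tag{1}$$

where each $\phi_n$ maps $\mathscr P(E)$ into itself. Del Moral [4] approximates (1) by a Markov chain on $E^N$: given the configuration $x$, with empirical measure $m(x)$, the next $N$ particles are drawn independently from $\phi_n(m(x))$. He proves convergence and introduces variants with branchings and with exploration paths of length $r$. He leaves open how the population size, the number of offspring and $r$ should be chosen, and suggests that an answer may require a theory covering all particle algorithms.

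We study these questions under a demanding criterion. The particles are a substitute for an independent sample from $\eta_n$, and we ask that no statistical test be able to tell them from one. Say that a chain $(\xi_n)$ on $E^N$, started from $\eta_0^{\otimes N}$, *propagates chaos completely* if

$$\sup_{\eta_0}\ \sup_{n\ge0}\ \big\|\mathrm{Law}(\xi_n)-\eta_n^{\otimes N}\big\|\longrightarrow0\qquad(N\to\infty)\tag{2}$$

in total variation. As in [4], the transition at time $n$ may use $\phi_n$, but neither $\eta_0$ nor the earlier maps. The $N$ particles are the whole memory of the algorithm.

The usual algorithm fails (2) at the first step. Each generation inherits the sampling error of its parents and adds its own, so its limiting variance exceeds that of an independent sample [6]. For this reason, propagation of chaos in total variation is proved for blocks of $o(N)$ particles. See [2] for mean field Gibbs measures, [5, 11] for particle filters, and [13, 14] for the sharp rates for diffusions. Recent bounds for general nonlinear Markov chains are in [21].

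We show that a different interaction removes this restriction, and that a single number decides when it can. Assume that the maps are regular in the sense of Section 2.2. Let $\kappa(\phi)$ be the square of the Lipschitz constant of $\phi$ for the Fisher–Rao distance.

- If $\sup_n\kappa(\phi_n)<1$, an explicit modification of the usual algorithm satisfies (2) (Theorem 1). For every $k$, a more elaborate chain satisfies it at the rate $N^{-k}$ (Theorem 2).
- If $\kappa(\phi_1)>1$, no chain satisfies (2) (Theorem 3).
- More generally, the critical number of independent offspring per parent is $1/\kappa(\phi)$ (Proposition 2 and Theorem 3).
- Every regular system which forgets its initial condition uniformly, in the Lipschitz sense, falls below the threshold when it is advanced $r$ steps at a time with $r$ large (Corollary 1).

We do not treat the boundary case $\kappa=1$. Our results count particles, and we claim no saving in arithmetic operations.

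Section 2 contains the definitions and some estimates for empirical measures. Section 3 contains the two constructions, the converse and examples. Section 4 treats the filtering problem.

**1.2. Nonlinear filtering and related work.** Under a mixing condition on the signal, particle filters converge uniformly in time [7], and blocks of $o(N)$ particles are asymptotically independent uniformly in time [11]. Under a condition of the same type, Theorem 4 gives independence of the whole population at the multiples of an explicit path length. Its constants do not depend on the likelihood functions. At these times the bias is $O(N^{-k})$, and every confidence statement for independent samples holds for the particles up to an error $O(N^{-k})$ in probability. Bias of high order can also be obtained by extrapolating between systems of different sizes [3], but this produces signed estimates and not a sample.

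The one-step problem belongs to the comparison of statistical experiments. For regular finite-dimensional models, Le Cam's theory [15] shows that Fisher information governs approximate conversion between large samples, and this is where our threshold comes from. See also [1] on sample amplification and [16, 17] on exact comparisons. Here the parameter ranges over all of $\mathscr P(E)$, the error is smaller than any prescribed power of $N$, and the conversion is repeated indefinitely without accumulation of errors.

Several tools are borrowed. The expansion of a particle density about a product measure follows the method of [20]. The correction of an approximate sampler by a rarely used second sampler is familiar from Bernoulli factories [12, 18]. We also use the iterated bootstrap [9, 10] and the weighted norms of [8].

## 2. Preliminaries.

**2.1. Functions of a measure.** The norm $\|\cdot\|$ of a signed measure is the total mass of its absolute value. Fix a point $x_*\in E$. A bounded function $F=\partial^0F$ on $\mathscr P(E)$ is *smooth* if there are bounded measurable functions $\partial^jF(\mu;x_1,\dots,x_j)$, vanishing when some $x_i=x_*$, such that

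$$\partial^jF(\nu;\cdot)-\partial^jF(\mu;\cdot)=\int_0^1\!\!\int\partial^{j+1}F\big(\mu+t(\nu-\mu);\cdot,x\big)\,(\nu-\mu)(dx)\,dt,\qquad j\ge0 .$$

We put $|F|_j=\sup|\partial^jF|$. The usual product and chain rules hold. The derivative of $F$ in the direction $\delta_x-\mu$ is

$$\nabla F(\mu;x)=\partial F(\mu;x)-\mu(\partial F(\mu;\cdot)).$$

**2.2. Regular maps.** A map $\phi$ is *regular*, with constants $(c_j)_{j\ge0}$, if for some probability measure $\lambda$

$$\phi(\mu)(dy)=e^{\ell(\mu,y)}\lambda(dy),\qquad |\ell(\cdot,y)|_j\le c_j\quad\text{for all }j\ge0,\ y\in E,\tag{3}$$

where $\ell$ and its derivatives are jointly measurable. No continuity in the space variables is required. A sequence $(\phi_n)$ is regular if (3) holds with the same constants for all $n$. The measure $\lambda$ may depend on $n$.

Put $T_\mu(x,y)=\nabla\ell(\mu,y;x)$. By definition, and by differentiating the total mass of $\phi(\mu)$,

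$$\mu(T_\mu(\cdot,y))=0,\qquad \phi(\mu)(T_\mu(x,\cdot))=0 .\tag{4}$$

We define

$$\kappa(\phi)=\sup\Big\{\int\mu\big(hT_\mu(\cdot,y)\big)^2\,\phi(\mu)(dy):\ \mu\in\mathscr P(E),\ \mu(h^2)\le1\Big\}.$$

The Fisher–Rao distance is, up to a conventional factor, $d(\mu,\nu)=\arccos\int\sqrt{d\mu\,d\nu}$. It is the geodesic distance between square roots of densities on the unit sphere of $L^2$. Comparing it with the chordal distance gives

$$\|\mu-\nu\|\le2d(\mu,\nu),\qquad d(\phi(\mu),\phi(\nu))\le C\|\ell(\mu,\cdot)-\ell(\nu,\cdot)\|_{L^2(\lambda)}\le C\|\mu-\nu\| .\tag{5}$$

LEMMA 1. *The Lipschitz constant of a regular map $\phi$ for the distance $d$ is $\sqrt{\kappa(\phi)}$.*

PROOF. Join $\sqrt\mu$ to $\sqrt\nu$ by an arc $\sqrt{\mu_t}$ of a great circle, at unit speed. Then $\dot\mu_t=2h_t\mu_t$ with $\mu_t(h_t^2)\le1$. The velocity of $\sqrt{\phi(\mu_t)}$ is $\mu_t(h_tT_{\mu_t})\sqrt{\phi(\mu_t)}$, whose norm is at most $\sqrt{\kappa(\phi)}$. For the reverse inequality, take $\nu=(1+th)\mu$ with $h$ bounded and centered, and let $t\to0$. □

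A composition of regular maps is regular, by repeated use of

$$\partial(F\circ\phi)(\mu;x)=\int\partial F(\phi(\mu);y)\,\partial\ell(\mu,y;x)\,\phi(\mu)(dy).$$

**2.3. Convergence of empirical measures.** As in [4], let $C_MF(\mu)=\mathbb E F(m(x))$, where $x$ has law $\mu^{\otimes M}$. Thus $C_M$ is a Markov transition on $\mathscr P(E)$.

LEMMA 2. *Let $F$ be smooth, let $x$ have law $\mu^{\otimes M}$ and let $p\ge2$.*

(a) *$|C_MF-F|\le2|F|_2/M$, and $\mathbb E\exp\big(t[F(m(x))-C_MF(\mu)]\big)\le\exp\big(t^2|F|_1^2/2M\big)$ for all real $t$.*

(b) *$\|F(m(x))-F(\mu)-m(x)(\nabla F(\mu;\cdot))\|_{L^p}\le C(p)\,(|F|_2+|F|_3)/M$.*

(c) *For $M\ge2k$, $|(1-C_M)^kF|_0\le C(k)\,M^{-k}\max_{1\le j\le2k}|F|_j$.*

PROOF. Let $\mu_t=\mu+t(m(x)-\mu)$ and let $x'$ be a further independent point with law $\mu$. Then

$$C_MF(\mu)-F(\mu)=\int_0^1\mathbb E\big[\partial F(\mu_t;x^1)-\partial F(\mu_t;x')\big]\,dt .$$

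Exchanging $x^1$ and $x'$ moves $\mu_t$ by at most $2/M$. This gives the first bound in (a). The second is the bounded differences inequality.

For (b), replace $x^i$ by $x'$ and call $m'$ the new empirical measure. Up to $C|F|_2/M^2$, the remainder in (b) changes by

$$M^{-1}\big[\partial F(m(x);x')-\partial F(\mu;x')\big]-M^{-1}\big[\partial F(m';x^i)-\partial F(\mu;x^i)\big].$$

In each bracket the point is independent of the empirical measure. By (a), the change has $L^p$ norm at most $C(|F|_2+|F|_3)M^{-3/2}$. The Doob martingale increments of the remainder obey the same bound. Burkholder's inequality and the bound on the mean in (a) give (b).

Finally,

$$\partial C_MF(\mu;\xi)=M\,\mathbb E\big[F(m(\xi,x^2,\dots))-F(m(x_*,x^2,\dots))\big].$$

By iteration, $\partial^jC_MF(\mu;\cdot)$ is an average of $\partial^jF(\nu;\cdot)$ over measures $\nu$ within $2j/M$ of $m(x)$. With (a), this gives $|(1-C_M)F|_j\le C(|F|_{j+1}+|F|_{j+2})/M$, and (c) follows. □

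We record two more inequalities. Let $x\sim\mu^{\otimes M}$ and $y\sim\eta^{\otimes N}$ be independent, and put $\gamma=\sqrt M(m(x)-\mu)$ and $\gamma'=\sqrt N(m(y)-\eta)$. For bounded measurable $G$,

$$\Big\|\int G\,d\big(\gamma^{\otimes i}\otimes\gamma'^{\otimes j}\big)\Big\|_{L^p}\le C(i,j,p)\sup|G| .\tag{6}$$

To see this, expand an even moment in terms of the centered measures $\delta_{x^l}-\mu$ and $\delta_{y^l}-\eta$. Every term in which some sample point occurs exactly once has mean zero, and counting the other terms gives (6).

For independent centered vectors $\zeta_i$ in a separable Hilbert space and $p\ge2$, Rosenthal's inequality [19] reads

$$\Big\|\sum\zeta_i\Big\|_{L^p}\le C(p)\Big[\Big(\sum\mathbb E\|\zeta_i\|^2\Big)^{1/2}+\big\|\max_i\|\zeta_i\|\big\|_{L^p}\Big].\tag{7}$$

In what follows, constants may depend on the $c_j$ and on the fixed parameters of each statement. They never depend on $\mu$, on the time, or on the population sizes, which we may assume to be large. A quantity is *negligible* if it is smaller than a constant times each negative power of the population size, with the same uniformity. An event is negligible if its probability is.

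## 3. Measure-valued processes.

### 3.1. Interacting particle systems with an acceptance test.

**3.1.1. Description of the algorithm.** We describe a transition from $M$ parents to $N$ offspring. Let $\phi$ be regular and assume that, for fixed $c\ge1$ and $\tau\in(0,1)$,

$$c^{-1}\le N/M\le c,\qquad (N/M)\,\kappa(\phi)\le\tau .\tag{8}$$

Put $\bar\tau=(1+\tau)/2$ and $\psi(t)=1/(1-\min(t,\bar\tau))$. Given $x\in E^M$, proceed as follows.

1. *Proposal.* Draw $y^1,\dots,y^N$ independently from $\phi(m(x))$.
2. *Interaction.* Form the $M\times N$ matrix $L_{ij}=M^{-1}T_{m(x)}(x^i,y^j)$ and the vector $z=L\mathbf 1$ of its row sums.
3. *Test.* Accept the whole configuration $y$ with probability
$$W(x,y)=\exp\big(-\tfrac12\,z^{\top}\psi(LL^\top)\,z\big).$$
If it is rejected, return to step 1.

The resulting transition is

$$S(x,dy)=\frac{W(x,y)}{Z(x)}\,\phi(m(x))^{\otimes N}(dy),$$

where $Z(x)$ is the acceptance probability. By (4), $|z|^2$ has bounded mean under the proposal. With Jensen's inequality this gives, for every $x$,

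$$\int-\log W(x,y)\,\phi(m(x))^{\otimes N}(dy)\le C,\qquad e^{-C}\le Z(x)\le1 .\tag{9}$$

In particular the expected number of proposals is bounded.

The purpose of the test can be seen in the Gaussian limit. In suitable coordinates, an independent sample has fluctuations with identity covariance. The offspring inherit a covariance $DD^*$ from their parents, where $\|D\|^2\le\tau$, and the proposal adds the identity to it. The test reduces the added covariance to $1-DD^*$.

**3.1.2. Convergence of the algorithm.**

THEOREM 1. *Let $(\phi_n)$ be regular, with $\kappa(\phi_n)\le\tau<1$ for all $n$. Let $S_n$ be the transition above for $\phi_n$ and $M=N$. For every $\alpha\in(0,1/2)$ there is a constant $C$ such that, for all $\eta_0$ and $N$,*

$$\sup_{n\ge0}\big\|\eta_0^{\otimes N}S_1\cdots S_n-\eta_n^{\otimes N}\big\|\le CN^{-\alpha}.$$

The proof rests on a one-step estimate. Let $a(\mu,y)$ and $q(\mu,y)$ be the densities of $\mu^{\otimes M}S$ and $\phi(\mu)^{\otimes N}$ with respect to $\lambda^{\otimes N}$, and put $\rho=\log(a/q)$.

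PROPOSITION 1. *Let $\phi$ be regular, assume* (8) *and let $\alpha\in(0,1/2)$. For every $\mu$, outside a set of $y$ which is negligible for both $\phi(\mu)^{\otimes N}$ and $\mu^{\otimes M}S$,*

$$|\rho(\mu,y)|\le CN^{-\alpha},\qquad\|\nabla\rho(\mu,y;\cdot)\|_{L^2(\mu)}\le CN^{1/2-\alpha}.\tag{10}$$

*Moreover $|\rho(\cdot,y)|_j\le C(j)N^j$ for all $y$ and $j\ge1$.*

The bounds on derivatives are needed only in Section 3.2. We first deduce the theorem.

PROOF OF THEOREM 1. Put $U_n(x)=\sqrt N\,d(\phi_{n+1}(m(x)),\eta_{n+1})$. By (5) and Lemma 2(a), for every $\nu$,

$$\int\sqrt N\,d\big(\phi_{n+1}(m(y)),\phi_{n+1}(\nu)\big)\,\nu^{\otimes N}(dy)\le C .$$

The choice $\nu=\eta_n$ gives $\eta_n^{\otimes N}(U_n)\le C$. The choice $\nu=\phi_n(m(x))$, together with (9), the triangle inequality and Lemma 1, gives

$$S_nU_n\le\sqrt\tau\,U_{n-1}+C_0 .\tag{11}$$

Let $u=U_{n-1}(x)+U_{n-1}(x')$ and $u_0=4C_0/(1-\sqrt\tau)$. Suppose that $u\le u_0$. The proposal laws from $x$ and $x'$ then have Hellinger affinity at least $\cos^N(u_0/\sqrt N)\ge e^{-u_0^2}$. Their minimum therefore has mass at least $\frac12e^{-2u_0^2}$. By (9) and Markov's inequality, $W(x,\cdot)$ and $W(x',\cdot)$ both exceed a positive constant on half of this mass. Hence, for some constant $b>0$,

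$$\|S_n(x,\cdot)-S_n(x',\cdot)\|\le2-2b .$$

Put $\beta=b/2C_0$ and $\|e\|_n=\int(1+\beta U_n)\,d|e|$. By (11),

$$\|(\delta_x-\delta_{x'})S_n\|_n\le\begin{cases}2-b+\beta\sqrt\tau\,u,&u\le u_0,\\ 2+\beta(1+\sqrt\tau)u/2,&u>u_0 .\end{cases}$$

Both expressions are at most $\varrho(2+\beta u)$ for a constant $\varrho<1$. Integrating $x$ and $x'$ against the positive and negative parts of $e$, we obtain $\|eS_n\|_n\le\varrho\|e\|_{n-1}$ whenever $e$ has total mass zero.

Since $U_n\le C\sqrt N$ and $\eta_n^{\otimes N}(U_n)\le C$, Proposition 1 gives $\|\eta_{n-1}^{\otimes N}S_n-\eta_n^{\otimes N}\|_n\le CN^{-\alpha}$. The error $e_n$ at time $n$ thus satisfies $e_0=0$ and $\|e_n\|_n\le\varrho\|e_{n-1}\|_{n-1}+CN^{-\alpha}$. The theorem follows. □

PROOF OF PROPOSITION 1. Write $\eta=\phi(\mu)$, $T=T_\mu$ and $\widehat T=T_{m(x)}$. We work under $\mathbb P=\mu^{\otimes M}\otimes\eta^{\otimes N}$. The notation $O_*(t)$ stands for a variable whose norm in each $L^p(\mathbb P)$, $p<\infty$, is $O(t)$.

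Define $D:L^2(\mu)\to L^2(\eta)$ by $Dh(y)=\sqrt{N/M}\,\mu(hT(\cdot,y))$. Then $\|D\|^2\le\tau$, and the Hilbert–Schmidt norm of $D$ is bounded. Put

$$v=\frac{\sqrt N}M\sum_iT(x^i,\cdot)\in L^2(\eta),\qquad w=\frac1{\sqrt M}\sum_jT(\cdot,y^j)\in L^2(\mu),$$

$$s=\frac1M\sum_{i,j}T(x^i,y^j)=\frac1{\sqrt M}\sum_iw(x^i)=\frac1{\sqrt N}\sum_jv(y^j).$$

Let $\delta=\ell(m(x),\cdot)-\ell(\mu,\cdot)$ and $\Lambda=\sum_j\delta(y^j)$. The joint law of parents and offspring has $\mathbb P$-density $f/Z(x)$, where $f=e^\Lambda W$.

*Step 1. The proposal.* By Lemma 2(b), $\delta=v/\sqrt N+O_*(1/N)$ at each point, uniformly in the point. Since $\eta(e^\delta)=1$ and $\delta$ is bounded,

$$N\eta(\delta)=-\tfrac N2\eta(\delta^2)+O\big(N\eta(|\delta|^3)\big)=-\tfrac12\|v\|^2+O_*(N^{-1/2}).$$

Also $\eta(v)=0$. Given $x$, the variable $\Lambda-s-N\eta(\delta)$ is therefore a sum of $N$ independent centered terms, each of which is $O_*(1/N)$. Hence

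$$\Lambda=s-\tfrac12\|v\|^2+O_*(N^{-1/2}).\tag{12}$$

*Step 2. The test.* Replacing $x^i$ in $m(x)$ by an independent copy changes $\widehat T$ by $O(1/N)$. Lemma 2(a) therefore gives $(\widehat T-T)(x^i,y')=O_*(N^{-1/2})$, uniformly in $y'\in E$. By (4), $\eta(T(x^i,\cdot))=0$ and $\eta(e^\delta\widehat T(x^i,\cdot))=0$. Consequently

$$\begin{aligned}\sum_j(\widehat T-T)(x^i,y^j)&=N\eta\big(\widehat T(x^i,\cdot)\big)+O_*(1)\\&=-N\eta\big((e^\delta-1)\widehat T(x^i,\cdot)\big)+O_*(1)=-\sqrt M\,D^*v(x^i)+O_*(1).\end{aligned}$$

For a function $h$, write $[h]_x=M^{-1/2}(h(x^i))_i$ and $[h]_y=N^{-1/2}(h(y^j))_j$. Put $u=w-D^*v$ and $L^0_{ij}=T(x^i,y^j)/M$. We have shown that

$$z=[u]_x+O_*(N^{-1/2}),\qquad L=L^0+O_*(N^{-1/2}),$$

in the Euclidean and Hilbert–Schmidt norms.

By (6), for each fixed $l$,

$$\operatorname{tr}(LL^\top)^l=\operatorname{tr}(D^*D)^l+O_*(N^{-1/2}).$$

Since $\operatorname{tr}(D^*D)^l\le C\tau^{l-1}$, we can fix $l$ so that this trace is at most $\bar\tau^l/2$. Thus $\|LL^\top\|\le\bar\tau$ outside a negligible event, and there $\psi(LL^\top)=(1-LL^\top)^{-1}$.

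Let $h=(1-D^*D)^{-1}u$, defined pointwise by $h=u+D^*Dh$. The operators $D$ and $D^*$ send $L^2$ boundedly into the bounded functions. Hence $u$, $h$ and $Dh$ are sums of integrals of bounded kernels against $\gamma$ and $\gamma'$.

The $j$th coordinate of $(L^0)^\top[h]_x-[Dh]_y$ is $M^{-1}\gamma(hT(\cdot,y^j))$. Writing $m(y)=\eta+\gamma'/\sqrt N$ and applying (6), we see that this vector has squared norm $O_*(1/N)$. In the same way,

$$L^0[Dh]_y=[D^*Dh]_x+O_*(N^{-1/2}),\qquad [u]_x\cdot[h]_x=\langle u,h\rangle+O_*(N^{-1/2}).$$

It follows that $(1-LL^\top)[h]_x=z+O_*(N^{-1/2})$, and then that

$$z^\top\psi(LL^\top)z=\langle u,(1-D^*D)^{-1}u\rangle+O_*(N^{-1/2}).\tag{13}$$

The negligible event does no harm here, because both quadratic forms are $O_*(1)$.

*Step 3. A symmetric approximation.* Put

$$\Gamma(t)=e^{-\langle t,(1-DD^*)^{-1}t\rangle/2},\qquad\Gamma_*(t)=e^{-\langle t,(1-D^*D)^{-1}t\rangle/2}.$$

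By (12) and (13), $\log(f/f_0)=O_*(N^{-1/2})$, where

$$f_0=e^{s-\|v\|^2/2}\,\Gamma_*(w-D^*v)=e^{s-\|w\|^2/2}\,\Gamma(v-Dw).\tag{14}$$

To check the second equality, write $v=Dw+t$, so that $u=(1-D^*D)w-D^*t$. The cross terms cancel, and

$$\|v\|^2+\langle u,(1-D^*D)^{-1}u\rangle=\|w\|^2+\langle t,(1-DD^*)^{-1}t\rangle .$$

The two forms in (14) will show that both marginals of $f_0$ are nearly constant.

Put $\omega=N^{-\alpha}$. Call $y$ *typical* if $\mu(w^4)\le\omega\sqrt N$, and call $x$ typical if $\eta(v^4)\le\omega\sqrt N$. By (6), the other configurations form negligible sets.

Fix a typical $y$, and let $\tilde\mu$ be the probability proportional to $e^{w/\sqrt M}\mu$. The function $w/\sqrt M$ is bounded and has $\mu$-mean zero. Taylor's formula gives

$$e^{s-\|w\|^2/2}\mu^{\otimes M}=(1+O(\omega))\,\tilde\mu^{\otimes M},\qquad\Big\|\frac{d\tilde\mu}{d\mu}-1-\frac w{\sqrt M}\Big\|_{L^2(\mu)}\le\frac{C\omega}{\sqrt N}.\tag{15}$$

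Under $\tilde\mu^{\otimes M}$, the vector $v-Dw$ is a sum of $M$ independent identically distributed vectors of norm $O(N^{-1/2})$. By (15), its mean is $O(\omega)$ and its covariance differs from $DD^*$ by $O(\omega)$ in trace norm.

The first four derivatives of $\Gamma$ are bounded. Replace the summands one at a time by centered Gaussian vectors of covariance $DD^*/M$, and expand to second order at each replacement. This changes the expectations of $\Gamma$ and of its gradient $\Gamma'$ by $O(\omega)$ in all. The Gaussian expectation of $\Gamma'$ vanishes, since $\Gamma$ is even. That of $\Gamma$ is

$$Z_0=\det(1-DD^*)^{1/2}\ge\exp\Big(-\frac{\operatorname{tr}DD^*}{2(1-\tau)}\Big).$$

Therefore

$$\int\Gamma(v-Dw)\,d\tilde\mu^{\otimes M}=Z_0+O(\omega),\qquad\int\Gamma'(v-Dw)\,d\tilde\mu^{\otimes M}=O(\omega).\tag{16}$$

Now exchange the roles of parents and offspring and use the first form in (14). Since $\det(1-D^*D)=\det(1-DD^*)$, we obtain for every typical $x$

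$$\int f_0(x,y)\,\eta^{\otimes N}(dy)=Z_0+O(\omega).\tag{17}$$

*Step 4. Return to the true density.* Let $1<p\le2$. Since $\delta$ is bounded and $\eta(e^\delta)=1$,

$$\int f^p\,d\eta^{\otimes N}\le\eta(e^{p\delta})^N\le\exp\big(C(p-1)N\eta(\delta^2)\big).$$

For typical $y$, the bound $\Gamma\le1$ gives

$$\int f_0^p\,d\mu^{\otimes M}\le C\exp\big((p^2-p)\|w\|^2/2\big),$$

and there is a symmetric bound for typical $x$. By Lemma 2(a) and Jensen's inequality, $N\eta(\delta^2)$, $\|w\|^2$ and $\|v\|^2$ have bounded exponential moments of some positive order. Hence $f$, $f_01_{\{y\text{ typical}\}}$ and $f_01_{\{x\text{ typical}\}}$ are bounded in $L^p(\mathbb P)$ for a fixed $p>1$. Their integrals over negligible events are therefore negligible.

The event $|\log(f/f_0)|>\omega$ is negligible. Since $Z(x)=\int f\,d\eta^{\otimes N}$, it follows from (17) and Markov's inequality that $Z(x)=Z_0+O(\omega)$ outside a negligible set. Thus

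$$f/Z(x)=(1+O(\omega))\,Z_0^{-1}f_0\,1_{\{y\text{ typical}\}}$$

up to a term which is negligible in $L^1(\mathbb P)$. By (15) and Markov's inequality again, for $y$ outside a negligible set,

$$\frac{f(x,y)}{Z(x)}\,\mu^{\otimes M}(dx)=\Big(\frac{\Gamma(v-Dw)}{Z_0}+e_1(x)+e_2(x)\Big)\tilde\mu^{\otimes M}(dx).\tag{18}$$

Here $e_1$ and $e_2$ are symmetric in $x$, $|e_1|\le C\omega$, and $\tilde\mu^{\otimes M}(|e_2|)\le N^{-10}$. By (9) and the $L^p$ bound, the exceptional set is also negligible for $\mu^{\otimes M}S$. The total mass of (18) is $e^{\rho(\mu,y)}$, so (16) gives the first bound in (10).

*Step 5. Derivatives.* We claim that changing one parent multiplies the density of $S(x,\cdot)$ by a bounded factor. This is clear for $q(m(x),y)$. For $W$, write

$$z^\top\psi(LL^\top)z=\mathbf 1^\top\tilde\psi(L^\top L)\mathbf 1,\qquad\tilde\psi(t)=t\psi(t).$$

Each entry of $L^\top L$ changes by $O(N^{-2})$, so the matrix changes by $O(1/N)$ in Hilbert–Schmidt norm. The function $\tilde\psi$ is Lipschitz. It is therefore Lipschitz on symmetric matrices for that norm, as one sees by expanding in the eigenbases of the two matrices. Since $|\mathbf 1|^2=N$, $\log W$ changes by $O(1)$. After integration in $y$, the same is true of $\log Z(x)$. This proves the claim.

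Differentiating the integral against $\mu^{\otimes M}$ which defines $a$, we now get $|\partial^ja|\le(CM)^ja$. This implies the last assertion of the proposition.

We also have $\nabla\log q=\sqrt M\,w$ and $\nabla\log a=M(\pi-1)$, where $\pi$ is the $\mu$-density of the first marginal of (18) after normalization. By the claim, $\pi$ is bounded. Condition each of the three terms in the parentheses of (18) on $x^1$, under $\tilde\mu^{\otimes M}$. The three conditional expectations have standard deviation $O(\omega/\sqrt N)$, for the following reasons.

- For the first term, expand $\Gamma$ to first order in the summand containing $x^1$ and use the second part of (16). The remainder is $O(1/N)$.
- For $e_1$, the $M$ centered conditional expectations given $x^1,\dots,x^M$ are orthogonal projections of $e_1$ on mutually orthogonal spaces. They have equal norms, so each has variance at most $C\omega^2/M$.
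- For $e_2$, the conditional expectation is bounded, because $\pi$ and the other two terms are. Its $L^1$ norm is at most $N^{-10}$.

It follows that $\pi=d\tilde\mu/d\mu+O(\omega/\sqrt N)$ in $L^2(\mu)$. By (15), $\nabla\rho=M(\pi-1)-\sqrt M\,w$ has norm $O(\omega\sqrt N)$. This is the second bound in (10). □

### 3.2. Interacting particle systems with branchings.

When $\kappa<1$, a group of particles can have more offspring than it has members. We use this surplus to reach any polynomial accuracy.

THEOREM 2. *Let $(\phi_n)$ be regular, with $\kappa(\phi_n)\le\tau<1$ for all $n$, and let $k\ge1$. For every $N$ there are Markov transitions $\mathcal S_n$ on $E^N$ such that, for every $\eta_0$,*

$$\sup_{n\ge0}\big\|\eta_0^{\otimes N}\mathcal S_1\cdots\mathcal S_n-\eta_n^{\otimes N}\big\|\le CN^{-k}.$$

*The constant $C$ depends only on $k$, $\tau$ and $(c_j)$. The transition $\mathcal S_n$ depends only on these, on $N$ and on $\phi_n$.*

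The construction uses two kinds of transition. The first improves the accuracy of Proposition 1 under the same condition on the sizes.

PROPOSITION 2. *Let $\phi$ be regular and assume* (8). *For every $k$ there is a Markov kernel $H$ from $E^M$ to $E^N$ such that*

$$\sup_\mu\|\mu^{\otimes M}H-\phi(\mu)^{\otimes N}\|\le CN^{-k}.$$

The second produces few offspring from many parents. We need it for maps whose derivatives may grow with $M$.

LEMMA 3. *Let $\Psi(\mu)(dy)=e^{\ell(\mu,y)}\lambda(dy)$ be probability measures on a standard Borel space, and put $T_\mu=\nabla\ell$. Assume that, for all $y$, all $\mu$ and all $j\ge1$,*

$$|\ell(\cdot,y)|_j\le c_jB^j,\qquad\iint T_\mu^2\,d\mu\,d\Psi(\mu)\le I .$$

*Fix $\theta>0$. Suppose that $1\le B\le M^{1/8}$, that $I\ge1$, and that the integer $K$ satisfies $KI\le M^{1-\theta}$. For every $k$ there is a Markov kernel $P$ on input space $E^M$ with the following properties.*

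(a) *$\sup_\mu\|\mu^{\otimes M}P-\Psi(\mu)^{\otimes K}\|\le CM^{-k}$.*

(b) *For every $x\in E^M$, the measure $P(x,\cdot)$ is within $CM^{-k}$ of a mixture $\int\Psi(\nu)^{\otimes K}\,\Xi_x(d\nu)$, where $\Xi_x$ is a signed measure of total mass one and norm at most $C$.*

**3.2.1. Description of the algorithm.** Choose $\sigma>1$ with $\sigma^2\tau<1$. Let $J=\lceil C_1\log N\rceil$, with $C_1$ so large that $\sigma^J\ge N$ and $\tau^{J/2}\le N^{-k-2}$. Define $A$ by

$$\sum_{j=0}^J\big(\sqrt N+A\sigma^{j-J}\big)=N .$$

Divide the particles into groups numbered $0,\dots,J$. For $j<J$, group $j$ has size $N_j=\lfloor\sqrt N+A\sigma^{j-J}\rfloor$, and group $J$ takes the remaining $N_J$ particles. For large $N$,

$$|N_0-\sqrt N|\le1,\qquad1\le N_{j+1}/N_j\le\sigma^2,\qquad N_J\ge(1-\sigma^{-1})N/2 .$$

The transition $\mathcal S_n$ consists of the following independent moves.

1. *Branching.* For $j<J$, group $j$ gives birth to the new group $j+1$ through the kernel $H$ of Proposition 2 for $\phi_n$.
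2. *Renewal.* Group $J$ gives birth to the new group $0$ through the kernel $P$ of Lemma 3, with $\Psi=\phi_n$, $B=1$, $I$ constant, $K=N_0$ and $\theta=1/3$.

We take all these kernels of order $2k+2$, so that each of their errors is $O(N^{-k-1})$.

**3.2.2. Convergence of the algorithm.**

PROOF OF THEOREM 2. Each group has exactly one parent group. The system therefore consists of $J+1$ independent lineages, each running through the positions $0,1,\dots,J,0,\dots$ in turn. It is enough to show that, at any time $n$, each group is within $O(JN^{-k-1})$ of an independent sample from $\eta_n$.

Each step adds at most $O(N^{-k-1})$ to this distance. This settles the times $n\le2J+1$.

For larger $n$, let $t\in[n-J,n]$ be the last time at which the lineage was in position $J$. At time $t-J\ge1$ it had just been renewed. By Lemma 3(b), whatever its earlier history, its law at that time is within $O(N^{-k-1})$ of a signed mixture of product measures $\nu^{\otimes N_0}$. The mixing measure has total mass one and bounded norm.

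The next $J$ branchings send each $\nu^{\otimes N_0}$ to within $O(JN^{-k-1})$ of $\bar\nu^{\otimes N_J}$, where $\bar\nu=\phi_t\circ\dots\circ\phi_{t-J+1}(\nu)$. By Lemma 1 and (5),

$$\|\bar\nu^{\otimes N_J}-\eta_t^{\otimes N_J}\|\le CN\tau^{J/2}\le CN^{-k-1},$$

whatever $\nu$ is. The lineage thus has error $O(JN^{-k-1})$ at time $t$, and at most $J$ further steps bring it to time $n$. Summing over the lineages gives $O(J^2N^{-k-1})=O(N^{-k})$. □

We now prove the two auxiliary statements, beginning with the lemma.

PROOF OF LEMMA 3. Put $\Pi(\mu)=\Psi(\mu)^{\otimes K}$. For an integer $l$ to be chosen, define the signed kernel

$$\widetilde P(x,\cdot)=\sum_{i=0}^{l-1}\big[(1-C_M)^i\,\Pi\big](m(x)).$$

It is a mixture of the kind required in (b), with norm at most $2^l$. Moreover

$$\mu^{\otimes M}\widetilde P=\Pi(\mu)-\big[(1-C_M)^l\Pi\big](\mu).\tag{19}$$

We show that the negative part of $\widetilde P(x,\cdot)$ is negligible, uniformly in $x$, and that the last term of (19) is $O(M^{-k})$ when $l$ is large. The normalized positive part of $\widetilde P$ is then the required kernel.

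Fix $\mu$ and let $\eta=\Psi(\mu)$. Let $\nu_0=\mu,\nu_1,\dots,\nu_l$ be a Markov chain with transition $C_M$. Put $\delta_i=\ell(\nu_i,\cdot)-\ell(\mu,\cdot)$ and $\Delta_i=e^{\delta_i}-1$. As before, $O_*$ refers to all moments. By Lemma 2(a),

$$\mathbb Ee^{t\delta_i(y)}\le\exp\big(C(|t|+t^2)B^2/M\big).\tag{20}$$

In particular $\delta_i(y)=O_*(M^{-3/8})$, and the event $|\delta_i(y)|>1$ is negligible.

By Lemma 2(b),

$$\delta_i(y)-\delta_{i-1}(y)=\nu_i(T_{\nu_{i-1}}(\cdot,y))+O_*(B^3/M).$$

Apply (7) in $L^2(\Psi(\nu_{i-1}))$, conditionally on $\nu_{i-1}$. The norm of the increment in that space is

$$O_*\big(\sqrt{I/M}+B^3/M\big)=O_*\big(\sqrt{I/M}\big).$$

We have $\eta\le e\,\Psi(\nu_{i-1})$ on the set where $|\delta_{i-1}|\le1$, and by (20) the complement contributes a negligible amount. Summing the increments and using (20) once more, we obtain

$$\eta(\delta_i^2)+\eta(\Delta_i^2)+|\eta(\delta_i)|=O_*(I/M).\tag{21}$$

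For the last term we used $\eta(\Delta_i)=0$. In particular, the event $\Omega$ on which $K\eta(\Delta_i^2)\le M^{-\theta/2}$ for all $i\le l$ has negligible complement.

*Positivity.* Let $p_i=\prod_{j\le K}(1+\Delta_i(y^j))$ be the density of $\Pi(\nu_i)$ with respect to $\Pi(\mu)$. Give $y$ the law $\Pi(\mu)$, independently of the chain. By (7), (20) and (21),

$$\|\log p_i\|_{L^p}\le C\big(M^{-\theta/2}+M^{1/p-3/8}\big).$$

Hence $|p_i-1|\le4^{-l}$ for all $i$, outside a negligible event. The integral of each $p_i$ over this event is also negligible. Indeed, on $\Omega$ we have $\int p_i^2\,d\Pi(\mu)\le e$, and off $\Omega$ we use $\int p_i\,d\Pi(\mu)=1$.

Take $\mu=m(x)$. The density of $\widetilde P(x,\cdot)$ is the average over the chain of a combination $\sum a_ip_i$, where $\sum a_i=1$ and $\sum|a_i|\le2^l$. This combination is positive outside the negligible event. The negative part of $\widetilde P(x,\cdot)$ is therefore negligible.

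*Bias.* Expand

$$p_i=\sum_{V\subset\{1,\dots,K\}}\ \prod_{j\in V}\Delta_i(y^j).$$

The terms are orthogonal in $L^2(\Pi(\mu))$. Let $b=\lceil4k/\theta\rceil$. On $\Omega$, the sum of the terms with $|V|>b$ has norm $O(M^{-\theta b/4})=O(M^{-k})$. Off $\Omega$, its $L^1$ norm is at most $1+\sum_{j\le b}K^j\eta(\Delta_i^2)^{j/2}$, and its contribution is negligible.

The term $V=\varnothing$ is removed by $(1-C_M)^l$. For $1\le|V|\le b$ and fixed $y$, the corresponding term is $F(\nu_i)$, where

$$F(\nu)=\prod_{j\in V}\big(e^{\ell(\nu,y^j)-\ell(\mu,y^j)}-1\big).$$

Replace $e^t-1$ in this product by a compactly supported smooth function which agrees with it on $[-1,1]$. By (20), this changes $\mathbb EF(\nu_i)$ negligibly. The modified function satisfies $|F|_j\le C(j)B^j$. Lemma 2(c) then bounds its contribution by $C(B^2/M)^l\le CM^{-3l/4}$.

There are at most $(M+1)^b$ such sets $V$. It remains to take $l\ge4(k+b)/3$. □

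PROOF OF PROPOSITION 2. We work with small blocks, of sizes

$$N_*=\lceil N^{1/20}\rceil,\qquad M_*=\lceil\sqrt\tau\,N_*M/N\rceil .$$

They satisfy (8), with $\sqrt\tau$ in place of $\tau$ and another value of $c$. Let $S$, $a$, $q$ and $\rho$ refer to these sizes, and use Proposition 1 with $\alpha=2/5$. A quantity negligible in $N_*$ is negligible in $N$.

Put $\varepsilon=N_*^{-1/4}$. Choose a smooth function $\chi:\mathbb R\to[1/2,3/2]$ with $\chi(t)=1+t$ for $|t|\le1/4$ and $\chi(t)=1$ for $|t|\ge1/2$. Let $\Psi(\mu)$ be the probability on $E^{N_*}$ whose density is proportional to

$$q(\mu,y)\,\chi\Big(\frac{1-\varepsilon}\varepsilon\big(1-e^{\rho(\mu,y)}\big)\Big).\tag{22}$$

Since $N_*^{-2/5}/\varepsilon\to0$, the expression (22) equals $(q-(1-\varepsilon)a)/\varepsilon$ outside the exceptional set of Proposition 1. Its integral is therefore one up to a negligible error, and

$$\big\|(1-\varepsilon)\,\mu^{\otimes M_*}S+\varepsilon\,\Psi(\mu)-\phi(\mu)^{\otimes N_*}\big\|\quad\text{is negligible.}\tag{23}$$

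We check that Lemma 3 applies to $\Psi$. Wherever the factor $\chi$ in (22) is not locally constant, $e^\rho\le2$. The derivatives of order $j$ of the log-density of $\Psi$ are thus $O((N_*/\varepsilon)^j)$, and we may take $B=N_*^2$.

The centered derivative of the logarithm of (22) is

$$\sum_{j\le N_*}T_\mu(\cdot,y^j)+O(|\nabla\rho|/\varepsilon).$$

Note that $\Psi(\mu)\le3\phi(\mu)^{\otimes N_*}$. By (4) and (10), the mean square of this derivative under $\mu\otimes\Psi(\mu)$ is at most

$$C\big(N_*+N_*^{1/5}\varepsilon^{-2}\big)\le CN_* .$$

The exceptional set contributes negligibly, because the derivative is polynomially bounded. Normalization subtracts the mean in $y$, which can only decrease the mean square. So we may take $I=CN_*$.

Put $K_0=\lceil N/N_*\rceil$ and $K=\lceil2\varepsilon K_0\rceil$. Reserve $K_0$ disjoint blocks of $M_*$ parents. They contain $(\sqrt\tau+o(1))M$ particles, so that $M'\ge(1-\sqrt\tau)M/2$ parents remain. For large $N$,

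$$B\le M'^{\,1/8},\qquad KI\le CN^{1-1/80}\le M'^{\,1-1/100}.$$

From these remaining parents, Lemma 3 produces $K$ spare blocks whose joint law is within $O(N^{-k})$ of $\Psi(\mu)^{\otimes K}$.

Apply $S$ to each reserved block. Mark each resulting block independently with probability $\varepsilon$, and replace the marked blocks, in order, by spare blocks for as long as these last. The probability of more than $K$ marks is at most $e^{-\varepsilon K_0/3}$, which is negligible.

Up to $O(N^{-k})$, the $K_0$ blocks are now independent, with the mixture law which appears in (23). By (23), their joint law is within $O(N^{-k})$ of $\phi(\mu)^{\otimes N_*K_0}$. The kernel $H$ returns the first $N$ particles. □

### 3.3. The converse and the length of the exploration paths.

The next result applies to every possible transition, whatever its cost. Let $\Phi$ denote the standard normal distribution function.

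THEOREM 3. *Let $\phi$ be regular, and let $M,N\to\infty$ with $N/M\to\beta\in(0,\infty)$ and $\beta\kappa(\phi)>1$. For any Markov kernels $S^{(N)}$ from $E^M$ to $E^N$,*

$$\liminf\ \sup_\mu\big\|\mu^{\otimes M}S^{(N)}-\phi(\mu)^{\otimes N}\big\|\ge2\Big(\Phi\big(\tfrac12\sqrt{\beta\kappa(\phi)}\big)-\Phi\big(\tfrac12\big)\Big)>0 .$$

*In particular,* (2) *is impossible when $\phi_1$ is regular and $\kappa(\phi_1)>1$.*

PROOF. We use the two-point argument of [15]. Take $\mu$ and a bounded $h$ with $\mu(h)=0$ and $\mu(h^2)=1$. Put $\mu_M=(1+h/\sqrt M)\mu$ and $g(y)=\mu(hT_\mu(\cdot,y))$. Then

$$d\phi(\mu_M)/d\phi(\mu)=1+g/\sqrt M+O(1/M).$$

Let $\kappa'=\phi(\mu)(g^2)$. The central limit theorem for the log-likelihood ratios gives

$$\|\mu_M^{\otimes M}-\mu^{\otimes M}\|\to4\Phi(\tfrac12)-2,\qquad\|\phi(\mu_M)^{\otimes N}-\phi(\mu)^{\otimes N}\|\to4\Phi\big(\tfrac12\sqrt{\beta\kappa'}\big)-2 .$$

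A Markov kernel does not increase total variation. The difference of these two limits is therefore at most twice the lower limit in the statement. Finally, let $\kappa'$ approach $\kappa(\phi)$. □

Thus, when $N/M\to\beta$, the best one-step error decays faster than every power of $N$ if $\beta\kappa(\phi)<1$, and it stays bounded away from zero if $\beta\kappa(\phi)>1$.

A system above the threshold may fall below it when several steps are taken at once. Let $\mathrm{Lip}_r$ be the supremum over $n$ of the Lipschitz constant of $\phi_{n+r}\circ\dots\circ\phi_{n+1}$ in total variation.

COROLLARY 1. *Let $(\phi_n)$ be regular.*

(a) *If $\mathrm{Lip}_r\to0$, then for every sufficiently large $r$, Theorems 1 and 2 apply to the system $\eta_0,\eta_r,\eta_{2r},\dots$.*

(b) *If $\phi_n=\phi$ for all $n$ and the sequence $\mathrm{Lip}_r$ is unbounded, then $\kappa(\phi^r)>1$ for every $r$. No path length then permits complete propagation of chaos.*

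PROOF. The $r$-step maps form a regular sequence. By (5) and Lemma 1, their coefficients $\kappa$ are at most $C\,\mathrm{Lip}_{r-1}^2$, with $C$ independent of $r$. This proves (a).

If $\kappa(\phi^r)\le1$, then for all $j$

$$\|\phi^{jr+1}(\mu)-\phi^{jr+1}(\nu)\|\le2d(\phi(\mu),\phi(\nu))\le C\|\mu-\nu\| .$$

By submultiplicativity, the whole sequence of Lipschitz constants is bounded. This proves (b). □

### 3.4. Examples.

**3.4.1. Master equations.** On the circle, consider the nonlinear chain of [4, Section 3.3.2],

$$X_n=X_{n-1}+F\big(X_{n-1},V*\eta_{n-1}(X_{n-1})\big)+W_n,\qquad\eta_n=\mathrm{Law}(X_n).$$

Assume that $V$ is bounded and measurable, that $F$ has bounded derivatives of all orders in its second argument, and that the independent noises $W_n$ have a smooth positive density $G$. The density of $\phi(\mu)$ at $y$ is

$$\int G\big(y-x-F(x,V*\mu(x))\big)\,\mu(dx).$$

It is bounded below and smooth in $\mu$. So $\phi$ is regular, and the results above apply according to the value of $\kappa(\phi)$.

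**3.4.2. The Curie–Weiss dynamics.** Let $E=\{-1,1\}$, and let $\phi$ send the law with mean $t$ to the law with mean $\tanh(\beta t)$, where $\beta>0$. The Fisher information of the mean is $1/(1-t^2)$. Hence

$$\kappa(\phi)=\sup_t\ \beta^2(1-t^2)\big(1-\tanh^2(\beta t)\big)=\beta^2 .$$

Complete propagation of chaos is possible for $\beta<1$ and impossible for $\beta>1$. Here the threshold is exactly the phase transition.

## 4. Application to the nonlinear filtering problem.

**4.1. Formulation.** Let the signal be a Markov chain on $E$ with transitions $K_n(x,dy)=k_n(x,y)\lambda_n(dy)$. We assume that for some constant $R\ge1$,

$$0<k_n(x,y)\le R\,k_n(x',y)\qquad\text{for all }n,x,x',y .\tag{24}$$

Fix an observation record, and let $g_n(x)$ be the likelihood of the $n$th observation in state $x$. We assume only that $g_n>0$ and $K_ng_n<\infty$. The optimal filter satisfies

$$\pi_n(f)=\frac{\pi_{n-1}K_n(g_nf)}{\pi_{n-1}K_n(g_n)} .$$

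**4.2. Interacting particle resolutions.** Put

$$\tau_r=\frac{(R-1)^2}{4R}\Big(1-\frac1R\Big)^{2(r-1)} .$$

We have $\tau_1<1$ when $R<3+2\sqrt2$. For every $R$, we have $\tau_r\le1/4$ when $r\ge1+\frac12R\log R$.

THEOREM 4. *Assume* (24), *and let $r$ satisfy $\tau_r<1$. For every $k$ and $N$ there is a Markov chain $(\xi_n)$ on $E^N$, started from $\pi_0^{\otimes N}$, such that*

$$\sup_{n\ge0}\big\|\mathrm{Law}(\xi_n)-\pi_{nr}^{\otimes N}\big\|\le C(k,R,r)\,N^{-k}$$

*for every initial law and every observation record. The $n$th transition uses only the kernels and likelihoods at the times $(n-1)r+1,\dots,nr$.*

PROOF. It is enough to consider the first $r$ steps, since the bounds will depend only on $R$ and $r$. The map is $\phi(\mu)=\mu Q/\mu Q(1)$, where $Q=K_1g_1\cdots K_rg_r$. Let $\lambda=\phi(\delta_{x_*})$. By (24), $Q(x,dy)$ is a constant multiple of $b(x,y)\lambda(dy)$, with $R^{-1}\le b\le R$. Writing $\bar b(x)=\lambda(b(x,\cdot))$, we have

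$$\ell(\mu,y)=\log\mu(b(\cdot,y))-\log\mu(\bar b).$$

Thus $\phi$ is regular, with constants depending only on $R$.

Let $\mu_j$ be the filter at time $j$ started from $\mu_0=\mu$. Let $B_j(y,dx)$ be the probability proportional to $k_j(x,y)\mu_{j-1}(dx)$. By Bayes' rule,

$$\mu\big(hT_\mu(\cdot,y)\big)=(B_r\cdots B_1h)(y)-\phi(\mu)(B_r\cdots B_1h).$$

A positive variable with mean one and values in $[t,Rt]$ has variance at most $(Rt-1)(1-t)\le(R-1)^2/4R$. Apply this to the density of $B_1(y,\cdot)$ with respect to $\mu$. For $\mu(h^2)\le1$, the Cauchy–Schwarz inequality then gives

$$|B_1h(y)-\mu(h)|^2\le(R-1)^2/4R .$$

Since $B_j(y,\cdot)\ge\mu_{j-1}/R$, each further kernel contracts oscillations by the factor $1-1/R$. A variance is at most a quarter of the squared oscillation. Hence $\kappa(\phi)\le\tau_r$, and Theorem 2 applies. □

In particular, for $|f|\le1$ and uniformly in $n$,

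$$\mathbb E\,m(\xi_n)(f)=\pi_{nr}(f)+O(N^{-k}),\qquad\mathbb E\big|m(\xi_n)(f)-\pi_{nr}(f)\big|^2=\frac{\mathrm{Var}_{\pi_{nr}}(f)}N+O(N^{-k}).$$

To this order, the sampling errors of the earlier generations leave no trace.

Theorem 1 applies under the same assumptions. When $r=1$, its proposal is the transition (100) of [4], and the matrix in the acceptance test is

$$L_{ij}=\frac{k_n(x^i,y^j)}{\sum_lk_n(x^l,y^j)}-\frac{K_ng_n(x^i)}{\sum_lK_ng_n(x^l)} .$$

The first term is the conditional probability that $x^i$ is the parent of $y^j$, and the second is the selection weight of $x^i$. The test therefore penalizes generations in which the offspring attributed to the parents depart from their expected numbers.

EXAMPLE. Let the signal take the values $\pm1$ and change sign with probability $p\in(0,1)$. Put $\vartheta=1-2p$. If the filter has mean $t$ before a step and mean $t'$ after it, the ratio of Fisher informations is

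$$\frac{\vartheta^2(1-t^2)(1-t'^2)}{(1-\vartheta^2t^2)^2}.$$

A suitable likelihood makes $t'=0$. The supremum of $\kappa$ over all likelihoods is therefore $\vartheta^2$ if $\vartheta^2\le1/2$, and $1/(16p(1-p))$ otherwise. If $16p(1-p)>1$, complete propagation of chaos is possible with $r=1$ for all likelihoods. If $16p(1-p)<1$, some likelihoods require longer exploration paths.

Three questions remain open. The first is the boundary case $\kappa=1$. The second is the extension to unbounded log-densities, such as those of Gaussian signals on $\mathbb R^d$. The third is the computational cost. One proposal and test in Theorem 1 takes $O(N^3)$ operations once $\phi(m(x))$ can be sampled and $T$ evaluated, and we have given no such bound for the transitions of Theorem 2.
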